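# Graph-Valued Regression: A Short Convergence Proof for the Align All and Compute Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression with unlabelled networks as responses can be fitted by the Align All and Compute algorithm, which alternates node matching with ordinary least squares. Calissano, Feragen and Vantini's convergence theorem states that the algorithm terminates and that, for absolutely continuous data, it almost surely returns a local minimum of the least squares loss. The second claim requires iterating until the loss stops decreasing. We give a short proof of this theorem from Pythagoras' theorem, Fubini's theorem, and the fact that a line meets a sphere in at most two points. The proof needs none of the three original conditions on the basis functions, and no assumption on the law of the regressors. Two small examples show that neither the exceptional null set nor the exact stopping rule can be dispensed with.

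**Keywords:** Graph-valued regression; Graph Space; Alternating projections; Local minima

Fitting a regression model to a population of unlabelled networks means choosing both the model coefficients and an ordering of the nodes of every network. Either choice is a familiar problem once the other is fixed. The *Align All and Compute* (AAC) algorithm of Calissano, Feragen and Vantini [1] therefore alternates between them. Theorem 1 of [1] states that AAC terminates and, under regularity assumptions, returns a local minimum with probability 1. That theorem is the subject of this paper.

Alternating schemes of this kind are well known in clustering. Finite termination of $K$-means follows from monotonicity and the finiteness of the set of assignments [2]. Local optimality is more delicate, because a tie between two assignments can stop the algorithm at a point which is not a local minimum [3].

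In quotient spaces, the corresponding iteration for the Fréchet mean appears as the Majorize-Minimize-Mean algorithm [4], as the max-max algorithm [5], and as the original AAC algorithm [6]. The closest antecedent of our deterministic steps is due to Devilliers, Pennec and Allassonnière [5, Propositions 1 and 2]. For finite groups, they prove finite termination, and they prove local optimality provided that the final alignment is unique. They remark without proof that this uniqueness is generic. More recently, Mixon, Needham and Willey [7, Theorem 2.3] proved that the Fréchet mean is generically unique, by confining the exceptional data to zero sets of nonzero quadratic forms. Our exceptional set is of the same type, although [7] does not analyse the iteration.

For regression, the only proof we know is that of [1], and most of it is spent excluding ties. It first shows that the fitted coefficients of different nodes and edges are almost surely distinct. It combines this with an identifiability assumption to obtain a nonzero gradient, and then applies a submersion argument. The gradient is computed with the fitted values held fixed, although they depend on the responses.

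We replace this chain with one observation. *Translating the responses by a vector of fitted values leaves their residual unchanged, and moves the residual of a competing alignment along a straight line.* If that line is not a single point, the two residuals have equal length for at most two translations in the given direction. If it is a single point for every such direction, the two alignments give the same loss for all models, and the tie does no harm. The dependence of the fit on the data is thus accounted for, and no condition on the design is needed.

Sections 1 and 2 recall the setting and state the theorem. Section 3 gives two examples which delimit it, and Section 4 concludes. The complete proof is in Appendix A.

## 1 Graph Space

Let $X$ be a finite-dimensional Euclidean space with Lebesgue measure $m$, and let $T$ be a finite group acting on $X$ by linear isometries. Write $\pi\colon X\to X/T$, $\pi(x)=[x]$, for the quotient map. The quotient carries the metric

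$$
d_{X/T}([x_1],[x_2])=\min_{t\in T}\|tx_1-x_2\|.
$$

*Graph Space* [8, 6] is the case in which $X=\mathbb R^{n\times n\times d}$ is the space of adjacency tensors and $T$ permutes the $n$ nodes. Taking for $X$ the subspace of symmetric tensors gives undirected networks. As in the proof in [1], distances on $X$ are Euclidean throughout.

## 2 Generalized Linear Regression in Graph Space

Fix continuous basis functions $\phi_0,\dots,\phi_p\colon\mathbb R^p\to\mathbb R$.

**Definition 1** (Model and loss [1]). For $\beta=(\beta_0,\dots,\beta_p)\in X^{p+1}$, put

$$
h_\beta(s)=\sum_{j=0}^p\phi_j(s)\beta_j,\qquad f_\beta=\pi\circ h_\beta .
$$

The loss of $\beta$ on a sample $(s_1,[x_1]),\dots,(s_k,[x_k])$ is

$$
\ell(\beta)=\sum_{i=1}^k d_{X/T}^2([x_i],f_\beta(s_i)). \tag{1}
$$

### 2.1 From $k$ residuals to a single distance

Stack the responses as $x=(x_1,\dots,x_k)\in X^k$, and let $G=T^k$ act on $X^k$ componentwise. The finite orbit $Gx$ lists all the ways of ordering the nodes of the observed networks. The fitted values

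$$
H\beta=(h_\beta(s_1),\dots,h_\beta(s_k))
$$

depend linearly on $\beta$, so they form a linear subspace $W\subset X^k$. Let $P$ be the orthogonal projection onto $W$. Both $W$ and $P$ depend only on the regressors.

The alignments in (1) are chosen separately for each $i$. Hence $\ell(\beta)=L(H\beta)$, where

$$
L(w)=\min_{y\in Gx}\|y-w\|^2,\qquad w\in W. \tag{2}
$$

### 2.2 Estimation: the Align All and Compute algorithm

Aligning all the observations to a fit $w$ means choosing a point of $Gx$ nearest to $w$. Performing least squares on aligned observations $y$ means computing $Py$. Algorithm 1 of [1] therefore reads as follows.

> **Algorithm 1** (AAC for regression, with tolerance $\varepsilon\ge0$).
>
> 1. Choose $y_0\in Gx$ and set $w_0=Py_0$.
> 2. For $r=1,2,\dots$:
>    - *Align:* choose a point $y_r\in Gx$ nearest to $w_{r-1}$.
>    - *Compute:* set $w_r=Py_r$.
>    - Stop if $\delta_r:=|L(w_{r-1})-L(w_r)|\le\varepsilon$.
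> 3. Return $f_{\hat\beta}$, for any $\hat\beta$ with $H\hat\beta=w_r$.

In [1], $y_0$ is obtained by aligning the sample to one randomly selected observation. We allow any $y_0$ and any way of breaking ties.

**Theorem 1.** *Let $\lambda$ be a probability measure on $\mathbb R^p$, and let $\eta$ be a probability measure on $X/T$ which is absolutely continuous with respect to the push forward $\pi_*m$. Draw $(s_1,[x_1]),\dots,(s_k,[x_k])$ independently from $\lambda\times\eta$. Then:*

*a) For every sample and every $\varepsilon\ge0$, Algorithm 1 stops after at most $|T|^k$ iterations.*

*b) With probability 1, every run with $\varepsilon=0$ returns a local minimum $\hat\beta$ of $\ell$. More precisely, for all $\beta$ near $\hat\beta$,*

$$
\ell(\beta)=\ell(\hat\beta)+\|H(\beta-\hat\beta)\|^2. \tag{3}
$$

The proof is given in Appendix A.

**Remark 1** (The original hypotheses). Theorem 1 of [1] also assumes that $\lambda$ is absolutely continuous, that $\phi_0=1$, that distinct coefficients almost surely give distinct predictions, and that the matrix $\Phi=(\phi_j(s_i))$ has full rank. None of these is used here. If $\Phi$ has rank $p+1$, then $H$ is injective, and (3) shows that the local minimum is strict.

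**Remark 2** (The stopping rule). The tolerance is left unspecified in [1]. The proof there uses that the final alignment is optimal for the final fit, which is what $\varepsilon=0$ guarantees. Part b) also holds whenever $\varepsilon$ is smaller than every positive difference between two of the finitely many values $L(Py)$, $y\in Gx$, since the run is then the same as for $\varepsilon=0$. For a positive tolerance fixed in advance, the conclusion can fail, even under all the hypotheses of [1]; see Section 3.2.

## 3 Case Studies

Both examples fit a straight line, with $\phi_0=1$ and $\phi_1(s)=s$, to four networks on two nodes. The regressors are $-3,-1,1,3$. Let $u=\operatorname{diag}(1,-1)$, so that exchanging the two nodes sends $u$ to $-u$. We abbreviate $(a_1u,\dots,a_4u)$ to $(a_1,\dots,a_4)$.

Aligning such data to a fit means matching signs. When all $a_i>0$, the initialization of [1] gives $y_0=\pm(a_1,\dots,a_4)$, and by symmetry we may take the plus sign.

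### 3.1 A tie

Take $y_0=(1,1,1,6)$, so that $w_0=(0,1.5,3,4.5)$. Both $y_0$ and $y'=(-1,1,1,6)$ are nearest to $w_0$. If the algorithm chooses $y_1=y_0$, it stops and returns $w_0$.

However, $Py'\ne w_0$. At every point $w\neq w_0$ of the segment from $w_0$ to $Py'$, we have

$$
L(w)\le\|y'-w\|^2<\|y'-w_0\|^2=L(w_0).
$$

Thus b) does not hold for every sample. Analogous examples for $K$-means and for Fréchet means are given in [3, 5].

### 3.2 A positive tolerance

Take $y_0=(40,1,1,150)$. Then

$$
\begin{aligned}
w_0&=(-1.5,\ 31.5,\ 64.5,\ 97.5), & y_1&=(-40,\ 1,\ 1,\ 150),\\
w_1&=(-57.5,\ -0.5,\ 56.5,\ 113.5), & y_2&=(-40,\ -1,\ 1,\ 150).
\end{aligned}
$$

All these alignments are unique, so $L(w)=\|y_2-w\|^2$ near $w_1$. Since $Py_2\ne w_1$, the point $w_1$ is not a local minimum.

Given $\varepsilon>0$, multiply the responses by a positive constant small enough that $\delta_1<\varepsilon$. The algorithm then returns $w_1$. All the conditions just used persist under small perturbations of the regressors and of the responses. If $\lambda$ and $\eta$ have everywhere positive densities, this failure therefore has positive probability.

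## 4 Conclusion and Further Development

We have proved the convergence theorem for AAC by viewing the algorithm as alternating projection between a finite orbit and a linear subspace. The only probabilistic step is to exclude the ties which affect the loss, and this reduces to intersecting a line with a sphere. The argument applies to any finite group of linear isometries and to any design, including categorical and rank-deficient ones. It does not cover discrete response distributions, and it says nothing about global optimality. A natural next question is how fast the failure probability in Section 3.2 decays as $\varepsilon\to0$.

## A Proof of Theorem 1

We rely on the following lemma, which is proved after the theorem.

**Lemma 2.** *Fix the regressors. If $g\in G$ does not fix $W$ pointwise, then the set*

$$
N_g=\{y\in X^k:\ \|gy-Py\|=\|y-Py\|\}
$$

*has Lebesgue measure zero.*

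*Proof of Theorem 1.* **a)** Since $y_r$ is nearest to $w_{r-1}$ and $w_r=Py_r$, Pythagoras' theorem gives

$$
L(w_{r-1})=\|y_r-w_r\|^2+\|w_r-w_{r-1}\|^2\ \ge\ L(w_r)+\|w_r-w_{r-1}\|^2. \tag{4}
$$

So $L(w_r)$ is non-increasing. It takes at most $|G|$ values, because $w_r\in P(Gx)$. Hence $\delta_r=0$ for some $r\le|G|=|T|^k$, unless the algorithm has already stopped.

**b)** Choose each representative $x_i$ uniformly at random in its class, which does not change $Gx$. If $A\subset X$ is a null Borel set, then so is $\pi^{-1}(\pi(A))=\bigcup_{t\in T}tA$, and therefore $\Pr(x_i\in A)\le\eta(\pi(A))=0$. By independence, $x$ has a density given the regressors.

The group $G$ is finite and preserves Lebesgue measure. By Lemma 2, the following therefore holds with probability 1:

$$
\text{for all }y\in Gx\text{ and }g\in G,\qquad y\in N_g\ \Longrightarrow\ g\text{ fixes }W\text{ pointwise}. \tag{5}
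$$

(This is a Borel event, since $P$ is a Borel function of the regressors and the conclusion of (5) reads $gP=P$.)

Assume (5), and let the algorithm stop with $\delta_r=0$. By (4), $w_r=w_{r-1}$. Writing $y=y_r$ and $w=w_r$, we thus have that $w=Py$ and that $y$ is a point of $Gx$ nearest to $w$.

The finitely many points of $Gx$ which are strictly farther than $y$ from $w$ remain strictly farther than $y$ from every $w'\in W$ close enough to $w$. For such a $w'$, any point $gy$ nearest to $w'$ is therefore also nearest to $w$, and so $y\in N_g$. By (5), $gw'=w'$. Hence

$$
L(w')=\|gy-gw'\|^2=\|y-w'\|^2=L(w)+\|w'-w\|^2,
$$

where the last step is Pythagoras' theorem again. Taking $w'=H\beta$ with $\beta$ near $\hat\beta$ gives (3). $\square$

*Proof of Lemma 2.* Choose $v\in W$ with $gv\ne v$. Since $Pv=v$, a point $y+cv$ with $c\in\mathbb R$ lies in $N_g$ exactly when

$$
\|(gy-Py)+c\,(gv-v)\|=\|y-Py\|.
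$$

A line meets a sphere in at most two points, so at most two values of $c$ satisfy this equation. The closed set $N_g$ thus meets every line parallel to $v$ in at most two points. By Fubini's theorem, it has measure zero. $\square$

**Remark 3** (The monitored error). One may define $\delta_r$ through the error before realignment, $R_r=\|y_r-w_r\|^2$, which is called the Regression Error in [1]. The proof is unchanged, because (4) also gives $R_{r-1}\ge L(w_{r-1})=R_r+\|w_r-w_{r-1}\|^2$.

**Remark 4** (The sampling model). The sampling assumption was used only to obtain representatives which have a joint density given the regressors. Theorem 1 therefore also holds for $[x_i]=\pi(h_{\beta^*}(s_i)+e_i)$, with any $\beta^*$, provided that the errors $(e_1,\dots,e_k)$ have such a conditional density.
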